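\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\title{On the Capacity and Cost of Noisy Computations with Separately Encoded Operands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Elias's model of noisy computation, the operands are encoded separately, one layer of noisy gates acts on them, and decoding is one-to-one in the absence of noise. The capacity for AND is then zero. This paper determines what happens when the decoder may discard $\lambda$ bits of entropy per operation. The function is any nonconstant finite one, the source is memoryless with full support, encoders and decoder are perfect, and each gate output is flipped with a fixed probability. For every $\lambda>0$, the Shannon limit is approached with gates whose fan-in does not grow with the block length. For $\lambda=0$, such gates give a positive capacity exactly when the function is, up to relabeling, a restriction of addition in an abelian group. For every other function, the least number of gate inputs for $k$ reliable operations is $\Theta(k\log(1/\lambda))$, uniformly from $\lambda=1/k$ up to a constant. The lower bound holds for arbitrary encoders and gates of arbitrary fan-in.
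\end{abstract}

\section{Introduction and related works}

After von Neumann's study of unreliable gates \cite{vN}, Elias \cite{Elias} asked whether computation, like communication, can be made reliable at a positive rate. The question has content only if the perfect parts of the system are kept from doing the computation. Elias therefore encoded each operand separately and required one-to-one decoding of noiseless outputs. Linear codes then work for addition modulo 2. For AND, the works of Elias, Peterson and Rabin \cite{PR} and Winograd \cite{Win} led to a negative answer, which Ahlswede \cite{Ahl} strengthened to strong converses. These results concern bit-by-bit Boolean devices and rest on exact algebraic or order properties of the code.

Positive results have changed the rules. Winograd and Cowan \cite{WC} use modules complex enough to absorb the coding. Computation over multiple-access channels \cite{KM,NG} puts no restriction on the decoder. Simon \cite{Simon11,Simon16} keeps injective decoding but encodes the operands jointly. He also proposes a criterion: a map truly computes when it reduces the entropy rate.

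This criterion suggests a quantitative form of Elias's question. Keep the encoders separate, and measure the decoder's part in the computation by the entropy $\lambda$ that it discards per operation. Which rates are possible for a given $\lambda$, and at what cost?

The closest constructions come from coded computing. Polynomial codes allow products of encoded operands \cite{CC,Spielman}, but their outputs carry a constant proportion of unwanted symbols. The cross-subspace alignment codes of Jia and Jafar \cite{JJ} reduce that proportion to $\lambda$. They use about $1/\lambda$ input symbols per operand, over a field that grows with the block length. We know of no earlier converse for Elias's problem that allows the decoder to discard a positive entropy rate.

The present paper answers the question for all finite functions, with memoryless sources of full support and binary symmetric noise at the gate outputs. Section~\ref{sec:model} sets out the model. Sections~\ref{sec:coding} and~\ref{sec:erasure} prove the lemmas. Section~\ref{sec:theorems} shows that every rate below the Shannon limit is reached with fan-in $O(1/\lambda)$ and $O(\log(1/\lambda))$ gate inputs per operation. It also shows that $\Omega(\log(1/\lambda))$ inputs per operation are necessary unless the function is additive.

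Several ideas are borrowed. The construction combines Gallager's sparse checks \cite{Gallager}, multiplication on curves \cite{CC}, and the removal of residual errors by a high-rate outer code, as in Raptor codes \cite{Raptor}. The converse uses conditionally independent copies \cite{ZY}, a quantitative G\'acs--K\"orner theorem \cite{GK,MMRV}, Marton's coupling \cite{Marton} and random pinning \cite{Montanari}. Commutative structure arises for related reasons in Szegedy's work on bounded communication \cite{Szegedy}, and abelian embeddings play a similar role in \cite{BKM}. The main new ingredient is Lemma~\ref{lem:erasure}.

\section{Model for Noisy Computation with Separate Encoders}\label{sec:model}

Logarithms are in base 2 and $h$ is the binary entropy function. Let $\cA=A_1\times\dots\times A_m$ be a product of $m\ge2$ finite alphabets, and let $g:\cA\to B$ be nonconstant, with $B=g(\cA)$. The input $X=(X_1,\dots,X_k)$ is i.i.d.\ with a law of full support on $\cA$. Its $\nu$-th {\em operand} is the word formed by the $\nu$-th entries of the $X_i$. The expected result is $Z=(g(X_1),\dots,g(X_k))$. A noise level $0<\epsilon<1/2$ is fixed.

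\begin{definition}
A {\em scheme} consists of three stages.
\begin{itemize}
\item {\bf Encoding}: for each $\nu$, an arbitrary deterministic encoder maps the $\nu$-th operand to a binary word of fixed length. The total length $N$ of these words is the {\em cost}.
\item {\bf Noisy computation}: the $N$ bits are partitioned into $n$ fixed nonempty groups. Each group feeds a {\em gate}, an arbitrary Boolean function. The noiseless outputs form $W\in\{0,1\}^n$. Each is flipped independently with probability $\epsilon$, giving $Y$.
\item {\bf Decoding}: a function of $Y$ estimates $Z$, with block error probability $P_e$.
\end{itemize}
The {\em rate} is $k/n$ and the {\em fan-in} is the largest size of a group. The scheme {\em discards at most $\lambda$} if
$$H(W)-H(Z)+H(Z|W)=H(W|Z)\le\lambda k .$$
\end{definition}

When $W$ determines $Z$, this quantity is the entropy lost in passing from $W$ to $Z$. Elias's schemes have two-input gates and discard nothing. Encoders may repeat bits, so the partition is no restriction.

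\begin{definition}
The {\em capacity} $C_g(\lambda)$ is the supremum of $\liminf k/n$ over sequences of schemes with $k\to\infty$, bounded fan-in, $P_e\to0$ and $\limsup H(W|Z)/k\le\lambda$.
\end{definition}

Thus $C_g(0)$ corresponds to decoders that do not compute in Simon's sense. Fano's inequality gives the Shannon limit
\begin{equation}\label{eq:shannon}
C_g(\lambda)\le C^*:=\frac{1-h(\epsilon)}{H(Z_1)} .
\end{equation}

\begin{definition}
The function $g$ is {\em additive} if there are an abelian group $G$ and maps $e_\nu:A_\nu\to G$ such that, for all $p,p'\in\cA$,
$$g(p)=g(p')\iff\textstyle\sum_\nu e_\nu(p_\nu)=\sum_\nu e_\nu(p'_\nu).$$
\end{definition}

Exclusive OR and addition of bounded integers are additive. AND, maximum, multiplication in a finite field and multiplication in a nonabelian group are not.

The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $k$, $\lambda$ or the scheme. A {\em copy of $\xi$ given $C$} is a new variable drawn from the law of $\xi$ given $C$, independently of everything else given $C$.

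\section{Two Coding Lemmas}\label{sec:coding}

A {\em product} means a product of $m$ bits, the $\nu$-th of which is a function of the $\nu$-th operand. Sums of products are taken modulo 2. A sum of $t$ products is computed by one gate of fan-in $mt$.

\begin{lemma}\label{lem:products}
Let $\beta_1,\dots,\beta_u$ each be a sum of at most $t$ products. There are at most $Ku$ gates, each a sum of at most $Kt$ products, whose noisy outputs determine all the $\beta_i$ with error probability at most $e^{-u/32}$. Here $K$ depends only on $m$ and $\epsilon$.
\end{lemma}

\begin{IEEEproof}
Fix a power of two $\ell\ge6m+3$. For every $v=\ell^a$ with $a\ge1$, there is a function field over $\F_{\ell^2}$ of genus at most $v$ with at least $(\ell-1)v$ rational places \cite{GS}. Take $u\le v\le\ell u$. Choose distinct rational places $P_\infty,P_1,\dots,P_u$, and $6mv$ further ones, called evaluation places. Since $3v-u\ge2v$, the Riemann--Roch theorem shows that evaluation at $P_1,\dots,P_u$ maps $\mathcal L(3vP_\infty)$ onto $\F_{\ell^2}^u$.

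Write $\beta_i=\sum_{l=1}^t\prod_\nu b_{\nu,l,i}$. Encoder $\nu$ chooses functions $f_{\nu,l}\in\mathcal L(3vP_\infty)$ with $f_{\nu,l}(P_i)=b_{\nu,l,i}$ for all $i$. Then
$$f=\textstyle\sum_{l}\prod_\nu f_{\nu,l}\in\mathcal L(3mvP_\infty),\qquad f(P_i)=\beta_i .$$
Two distinct functions in this space differ on at least half of the evaluation places.

Fix a basis of $\F_{\ell^2}$ over $\F_2$. At an evaluation place $P$, each bit of $f(P)$ is a sum of at most $(2\log\ell)^mt$ products of bits of the $f_{\nu,l}(P)$. Compute each such bit by a constant number of identical gates, so that majority votes give $f(P)$ with error probability at most $1/8$. By Hoeffding's inequality, fewer than a quarter of these values are wrong, except with probability $e^{-6mv/32}\le e^{-u/32}$. In that case $f$ is recovered.
\end{IEEEproof}

The number of gates does not depend on $t$. This is what will keep the discarded entropy small. The next lemma is a standard computation in Gallager's ensemble.

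\begin{lemma}\label{lem:checks}
For $1\le t\le k$ there is a binary matrix with $k$ columns and $4\lceil k/t\rceil$ rows of weight at most $t$ whose kernel has no nonzero word of weight at most $k/(11t^2)$.
\end{lemma}

\begin{IEEEproof}
One may assume that $t$ divides $k$, by rounding $k$ up and deleting columns afterwards. As rows, take the parts of four independent random partitions of the positions into sets of size $t$. A nonzero word of the kernel has even weight $w$ and meets at most $w/2$ parts of each partition. For a given word and one partition, this has probability at most
$$\binom{k/t}{w/2}\Big(\frac{wt}{2k}\Big)^w\le\Big(\frac{ewt}{2k}\Big)^{w/2}.$$
For $w\le k/(11t^2)$, the expected number of kernel words of weight $w$ is therefore at most $(e^3wt^2/4k)^w\le2^{-w}$. These bounds sum to less than 1.
\end{IEEEproof}

\section{An Erasure Lemma for Non-additive Functions}\label{sec:erasure}

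If $g$ is additive, short messages from the encoders suffice to form a syndrome of $Z$ that corrects a small fraction of erasures. This section shows that no other function allows this, even approximately. Two preliminary lemmas are needed.

\subsection{A witness of non-additivity}

Letters $a,a'\in A_\nu$ are {\em adjacent} if $a=q_\nu$ and $a'=q'_\nu$ for some $q,q'\in\cA$ with $g(q)=g(q')$. The connected component of $a$ is its {\em class} $\cl(a)$.

View $\Omega=\cA^r$ as the set of arrays with $m$ rows and $r$ columns. A vector $\bt\in\{1,\dots,r\}^m$ selects the entry $(\nu,t_\nu)$ in each row of an array $\omega$. The selected entries form $\omega_\bt\in\cA$, and the others form $\omega_{-\bt}$. A {\em move} replaces some $\omega_\bt$ by a tuple with the same value of $g$. Moves preserve the class of every entry. Let $\bo=(1,\dots,1)$.

\begin{lemma}\label{lem:witness}
If $g$ is not additive, then for some $r$ there are arrays $\omega^*,\omega^{**}$, connected by moves, with $\omega^*_{-\bo}=\omega^{**}_{-\bo}$ and $g(\omega^*_\bo)\ne g(\omega^{**}_\bo)$.
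\end{lemma}

\begin{IEEEproof}
In the free abelian group on the disjoint union of the $A_\nu$, let $[p]$ be the sum of the entries of $p$. The quotient by all relations $[q]=[q']$ with $g(q)=g(q')$ cannot make $g$ additive. Hence there is an identity
$$[p]+\textstyle\sum_{l=1}^b[q'_l]=[p']+\sum_{l=1}^b[q_l]$$
with $g(q_l)=g(q'_l)$ for all $l$ and $g(p)\ne g(p')$. Let $\omega^*$ have columns $p,q_1,\dots,q_b$, followed by one spare column for each element of $\cA$. Obtain $\omega^{**}$ by replacing the first column with $p'$.

From $\omega^*$, move each $q_l$ to $q'_l$. By the identity, each row is now a rearrangement of the same row of $\omega^{**}$. Corresponding entries have the same class: this is clear outside the first column, and follows there by counting. It remains to show that two non-spare entries of the same row and class can be exchanged.

Suppose first that two entries of row $\nu$ hold adjacent letters $q_\nu$ and $q'_\nu$. The first entry, together with the other rows of the spare column $q$, forms $q$. Move it to $q'$. The second entry now forms $q'$ with the same spare entries. Move it to $q$. The letters are exchanged and the other rows are restored.

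In general, join the two letters by a simple path and find its intermediate letters among the spare entries of row $\nu$. Transpositions along a path generate the symmetric group, so the two ends can be exchanged with no other change.
\end{IEEEproof}

\subsection{A G\'acs--K\"orner inequality}

Let $R$ be a random word of fixed length over a finite alphabet, and let $C$ be any finite random variable. Maps and channels act on words letter by letter, with independent noise. For a channel $\Gamma$, the {\em deficiency} $\delta(\Gamma|C)$ is the mean divergence of the law of $R$ given $(C,\Gamma(R))$ from the law of a uniform word given the same channel output. By convexity it does not decrease when $C$ is enlarged. For a map $\varphi$,
\begin{equation}\label{eq:def}
\delta(\varphi|C)=\E\log|\varphi^{-1}(\varphi(R))|-H(R|\varphi(R),C).
\end{equation}
By the chain rule, this does not increase when $\varphi$ is refined.

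\begin{lemma}\label{lem:gk}
Given finitely many finite channels $\Gamma$, link two letters if one of the channels can produce the same output from both. Let $\kappa$ send a letter to its connected component. Then
$$\delta(\kappa|C)\le K\textstyle\sum_\Gamma\delta(\Gamma|C),$$
where $K$ depends only on the channels.
\end{lemma}

\begin{IEEEproof}
Each channel output determines $\kappa$. For words of length one, condition on $C$ and $\kappa(R)$, and let $\pi$ be the resulting law on a component. Bounding divergence by $\chi^2$ and using connectivity, the left side is at most $K\sum(\pi(a)-\pi(a'))^2$, summed over linked pairs. Put $\tilde\pi(y)=\sum_a\pi(a)\Gamma(y|a)/\sum_a\Gamma(y|a)$. Pinsker's inequality gives
$$\delta(\Gamma)\ge c\textstyle\sum_{a,y}\Gamma(y|a)^2(\pi(a)-\tilde\pi(y))^2 .$$
This is at least $c(\pi(a)-\pi(a'))^2$ whenever $\Gamma$ links $a$ and $a'$, which proves the claim for length one.

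For longer words, $\delta(\kappa|C)$ is the sum over $i$ of the one-letter deficiencies of $R_i$ for $\kappa$, given $(C,\kappa(R),R_{<i})$. Apply the one-letter inequality to each term. In the term for $\Gamma$, add the rest of $\Gamma(R)$ to the conditioning. By the chain rule, the sum over $i$ is then $\delta(\Gamma|C)$.
\end{IEEEproof}

\subsection{The erasure lemma}

\begin{lemma}\label{lem:erasure}
Let $g$ be non-additive and $X$ uniform. There are $c,K>0$, depending only on $g$, with the following property. Let $W$ be any function of separate encodings of the operands, of total length $N$ bits, with $H(W|Z)\le\lambda k$ and $\lambda\le1$. Let $J$ be an independent uniform set of $j$ positions, $1\le j\le ck$. Then
$$H(Z_J\,|\,W,Z_{J^c},J)\ge\Big(c-K\frac Nk\Big)j-K\lambda^{1/3}k .$$
\end{lemma}

The proof builds $r$ nearly independent versions of each operand on $J$, with compensating changes elsewhere, so that all combinations give the same $W$. It then shows that $W$ can hardly distinguish arrays of versions connected by moves.

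\begin{IEEEproof}
Take $r,\omega^*,\omega^{**}$ from Lemma~\ref{lem:witness}. Let $\iota=(\nu,t)$ range over the $s=mr$ cells of an array. Partition the positions into blocks $I_\iota$ of size $k_1=\lfloor k/(s+1)\rfloor$ and a remainder $I_0$. Taking $c\le1/(2s+2)$ ensures $|I_0|\ge k_1\ge k/(2s+2)\ge j$. Fix $J\subseteq I_0$ of size $j$. The partition and $J$ will be averaged at the end.

Two laws are built in parallel: an actual law $\sQ$ and a reference law $\sP$. Entropies and expectations refer to $\sQ$ unless marked otherwise.

{\em Step 1: two versions of each block.}
Start from a uniform $X$ and call its restriction to $I_\iota$ version 0 of that block. For each $\iota$ in turn, let $\xi$ be this version, and let $C$ consist of $g(\xi)$ and all the other block versions drawn so far, including $X_{I_0}$. Draw version 1 as a copy of $\xi$, given $(C,W)$ under $\sQ$ and given $C$ under $\sP$. Under $\sP$ it is simply uniform on $g^{-1}(g(\xi))$.

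A {\em representation} is the input obtained by choosing one version of every $I_\iota$. All representations give the same $Z$. By induction, under $\sQ$ each is uniform and all give the same $W$. One step adds
$$D(\sQ_{\xi|C}\|\sP_{\xi|C})+I(\xi;W|C)\le D(\sQ\|\sP)+\lambda k$$
to the divergence, since $C$ determines $Z$. After all steps, $D(\sQ\|\sP)\le2^s\lambda k$.

At a position of $I_{\nu,t}$ with versions $p^0,p^1$, define the {\em label} to be $p^0$ with its $\nu$-th entry replaced by $p^1_\nu$. It determines operand $\nu$ in version 1, and all other operands in version 0. Let $L$ collect the labels, let $S_\iota$ be the pair of versions of $I_\iota$, and let $U_\nu$ be operand $\nu$ on $I_0$. Under $\sP$, given $L$, all the $U_\nu$ and $S_\iota$ are independent, and the $U_\nu$ are uniform.

Consider the representation using version 1 on $I_{\nu,1},\dots,I_{\nu,r}$ and version 0 elsewhere. There, the output of encoder $\nu$ is a function $M_\nu(L,U_\nu)$. Now switch $I_{\nu,t}$ to version 0. The output becomes a function $M_{\nu,t}(L,U_\nu,S_{\nu,t})$, and for fixed $L$ the other operands depend on neither $U_\nu$ nor $S_{\nu,t}$.

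{\em Step 2: further copies.}
Call $(U_\nu,S_{\nu,1},\dots,S_{\nu,r})$ the initial {\em state} of operand $\nu$. To {\em duplicate} a state while {\em keeping} some function of it, draw a copy given that function, $L$, and all existing states of the other operands. This is done under both laws. Under $\sP$, the other operands' states do not affect the draw. Two rounds are performed.
\begin{enumerate}
\item For each $\iota=(\nu,t)$, duplicate the initial state of $\nu$, keeping $M_\nu$ and all the $S_{\nu,t'}$. Let $V_\iota$ be the word that replaces $U_\nu$.
\item For each $\iota$, duplicate the state just obtained. Keep $M_\iota=M_{\nu,t}(L,V_\iota,S_\iota)$, the $S_{\nu,t'}$ with $t'\ne t$, and
$$C_\iota=\big(L,\ V_\iota|_{I_0\setminus J},\ \cl(V_\iota|_J)\big).$$
Let $R_\iota$ and $S'_\iota$ replace $V_\iota|_J$ and $S_\iota$.
\end{enumerate}
Then $V=(V_\iota)$ lies in $\Omega^{I_0}$ and its law does not depend on $J$. Also $R=(R_\iota)$ lies in $\Omega^J$, with $\cl(R)=\cl(V|_J)$. Put $\Theta_0=(L,U,V)$ and $\Theta=(\Theta_0,S')$. Three facts will be used.

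(a) By the chain rule, each duplication at most doubles the divergence. Hence $D(\sQ\|\sP)\le\gamma:=8^s\lambda k$. In particular, a conditional mutual information that vanishes under $\sP$ is at most $\gamma$ under $\sQ$.

(b) Under $\sP$, given $\Theta_0$, the triples $(S_\iota,R_\iota,S'_\iota)$ are independent, and $S_\iota$ has its law given $L$.

(c) Under $\sQ$, every choice of one state per operand has, jointly with $L$, the law of the initial states, and gives the same $W$. Indeed, a duplication preserves these joint laws, and leaves all encoder outputs unchanged in one of the representations of Step 1.

Apply (c) to the second-round states selected by $\bt$. It shows that $W$ is a function of $(\Theta,R_\bt,S_{-\bt})$. The result word of this choice equals $g(R_\bt)$ on $J$, and is a function of $(\Theta,S_{-\bt})$ off $J$. Together with $W$, it has the law of $(Z,W)$.

{\em Step 3: $R$ is nearly uniform within classes.}
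Let $\delta_0=\delta(\cl|\Theta)$ be the deficiency of $R$. Consider the law of $(R_\iota,S'_\iota)$ given $\Theta_0$ under $\sP$. Compare it with the product of the uniform law on the prescribed classes and the law of $S_\iota$ given $L$. By (b), its density is $\sP(M_\iota|L,V_\iota)/\sP(M_\iota|C_\iota)$. The chain rule and (a) give
\begin{align}
\delta_0&\le\gamma+\sum_\iota\E\log\frac{\sP(M_\iota|L,V_\iota)}{\sP(M_\iota|C_\iota)}\nonumber\\
&\le(s+1)\gamma+\sum_\iota I(M_\iota;V_\iota|_J\,|\,C_\iota).\label{eq:d0}
\end{align}

Under either law, $(L,V_\iota,S_\iota)$ is distributed as $(L,U_\nu,S_\iota)$. Let $X'$ be the representation defining $M_{\nu,t}$. It is uniform under both laws, and $\sP_{L|X'}$ is a product channel. Marton's inequality \cite{Marton} states that any law on $k$ letters can be coupled with a product law at mean Hamming distance at most $\sqrt{kD}$, where $D$ is its divergence from that product law. So the labels under $\sQ$ and $\sP$ can be coupled, with the same $X'$, at mean distance at most $\sqrt{k\gamma}$. By Fano's inequality and $h(x)\le Kx^{2/3}$, each has entropy at most $K\lambda^{1/3}k$ given the other. Each mutual information in (\ref{eq:d0}) is therefore within $K\lambda^{1/3}k$ of its value under $\sP$.

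To bound that value, let $\Gamma_\nu$ be the channel from $p^0_\nu$ to the label, under $\sP$, at a position of $I_{\nu,t}$. Its components are the classes. Indeed, the label contains a letter adjacent to $p^0_\nu$. Conversely, if $g(q)=g(q')$, the label of the pair $(q,q')$ is possible from $q_\nu$, and also from $q'_\nu$, by taking both versions equal to that label.

Let $\xi$ be uniform on $A_\nu^k$ and let $\alpha_\nu$ be encoder $\nu$. For a set $T$ of positions, put
$$F_\nu(T)=H(\alpha_\nu(\xi)\,|\,\xi_{T^c},\Gamma_\nu(\xi)).$$
Apply Lemma~\ref{lem:gk} to the word $\xi_J$ and the channel $\Gamma_\nu$. Condition on $\alpha_\nu(\xi)$, on $\Gamma_\nu(\xi_{I_\iota})$, and on $\xi$ outside $I_\iota\cup J$. This gives
$$I_\sP(M_\iota;V_\iota|_J\,|\,C_\iota)\le K\Delta_\iota,\quad \Delta_\iota:=F_\nu(I_\iota\cup J)-F_\nu(I_\iota).$$
Hence
\begin{equation}\label{eq:d1}
\delta_0\le K\textstyle\sum_\iota\Delta_\iota+K\lambda^{1/3}k .
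\end{equation}

{\em Step 4: $W$ hardly sees moves.}
Let $\varphi_\bt(\omega)=(g(\omega_\bt),\omega_{-\bt})$, a refinement of $\cl$. By (\ref{eq:def}),
\begin{align*}
\delta(\varphi_\bt|\Theta,W)&\le\delta_0+I(R;W|\varphi_\bt(R),\Theta)\\
&\le\delta_0+I(R;S_{-\bt}|\varphi_\bt(R),\Theta)\\
&\qquad+H(W|\varphi_\bt(R),\Theta,S_{-\bt})\\
&\le\delta_0+\gamma+\lambda k .
\end{align*}
The last line uses (a) and (b) for the mutual information, and (c) for the entropy. Let $\kappa(\omega)$ be the set of arrays reachable from $\omega$ by moves. Lemma~\ref{lem:gk}, applied to the maps $\varphi_\bt$, gives
\begin{equation}\label{eq:kappa}
\delta(\kappa|\Theta,W)\le K(\delta_0+\gamma).
\end{equation}

Let $\varphi(\omega)=(\kappa(\omega),\omega_{-\bo})$ and $\varphi'(\omega)=(\varphi(\omega),g(\omega_\bo))$. Let $\psi(\omega)\ge0$ be the logarithm of the ratio of the sizes of their fibers through $\omega$. Lemma~\ref{lem:witness} says that $\psi(\omega^*)>0$. Subtracting (\ref{eq:def}) for $\varphi'$ from (\ref{eq:def}) for $\varphi$ yields
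\begin{equation}\label{eq:psi}
H(g(R_\bo)|W,\Theta,R_{-\bo})\ge\E\sum_{i\in J}\psi(R(i))-\delta(\kappa|\Theta,W),
\end{equation}
where $R(i)$ is the array at position $i$.

For any laws $\pi,\mu$ and any function $f$, Gibbs' inequality reads
\begin{equation}\label{eq:gibbs}
\E_\pi f\ge-\log\E_\mu2^{-f}-D(\pi\|\mu).
\end{equation}
Let $n^*$ count the $i\in J$ with $V(i)=\omega^*$. Apply (\ref{eq:gibbs}) given $\Theta$, with $\mu$ uniform within the classes. This gives
\begin{equation}\label{eq:nstar}
\E\textstyle\sum_{i\in J}\psi(R(i))\ge c\,\E n^*-\delta_0 .
\end{equation}

{\em Step 5: return to a single input.}
By (c), for every $\iota$, $W$ is a function of $\Theta$, $R$ and the blocks $S_{-\iota}$ other than $S_\iota$. The chain rule, (a) and (b) give
$$H(W|\Theta,R)=I(W;S|\Theta,R)\le\sum_\iota I(S_{-\iota};S_\iota|\Theta,R)\le s\gamma .$$
Using (a) and (b) once more,
$$I(R_\bo,W;S_{-\bo}\,|\,\Theta,R_{-\bo})\le(s+1)\gamma .$$
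Adding $S_{-\bo}$ to the conditioning in (\ref{eq:psi}) thus loses at most $(s+1)\gamma$. That conditioning determines the result word off $J$. So (c) and (\ref{eq:d1})--(\ref{eq:nstar}) imply
\begin{equation}\label{eq:fixed}
H(Z_J|W,Z_{J^c})\ge c\,\E n^*-K\textstyle\sum_\iota\Delta_\iota-K\lambda^{1/3}k .
\end{equation}

{\em Step 6: averaging.}
Choose the partition and then $J$ uniformly. Since the letters of $\xi$ are independent given $\Gamma_\nu(\xi)$, the increment
$$F_\nu(T\cup\{i\})-F_\nu(T)=I(\alpha_\nu(\xi);\xi_i\,|\,\xi_{(T\cup\{i\})^c},\Gamma_\nu(\xi))$$
does not increase with $T$. The mean of $F_\nu$ over sets of a given size is therefore concave in that size. It vanishes at 0 and is at most $N$. So the mean of $\Delta_\iota$ is at most $jN/k_1$.

Under $\sP$, given $(L,U)$, the $V_\iota$ are independent and uniform on fibers of the $M_\nu$. The divergence of $V$ from the uniform law, under $\sQ$, is thus at most
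$$\gamma+\textstyle\sum_\iota\E\log(1/\sP(M_\nu|L))\le\gamma+s(N+\gamma).$$
By (\ref{eq:gibbs}), the expected number of $i\in I_0$ with $V(i)=\omega^*$ is at least $|I_0|/(2|\Omega|)-K(N+\gamma)$. The mean of $\E n^*$ is $j/|I_0|$ times that number. Substituting both estimates in (\ref{eq:fixed}) proves the lemma.
\end{IEEEproof}

\section{The coding theorem and its converse}\label{sec:theorems}

\begin{theorem}\label{th:coding}
For every $g$ and every $0<\rho<C^*$ there is $K$ such that, for all $k\ge K$ and $1/k\le\lambda\le1/2$, some scheme discards at most $\lambda$ and satisfies
$$\frac kn\ge\rho,\quad P_e\le\frac1k,\quad\text{fan-in}\le\frac K\lambda,\quad N\le Kk\log\frac1\lambda .$$
All its gates are sums of products.
\end{theorem}

\begin{IEEEproof}
Fix $\rho<\rho'<C^*$ and identify $B$ with a subset of $\F_2^b$. For every large $d$ there is a linear map $\F_2^{bd}\to\F_2^{\lfloor d/\rho'\rfloor}$ from whose noisy image $d$ results are recovered with error probability at most $2^{-cd}$. To see this, take a random matrix and a small $\eta>0$. Among the $2^{d(H(Z_1)+\eta)}$ most probable words, seek the only one whose image is within relative distance $\epsilon+\eta$ of the received word. An atypical source, atypical noise and a second candidate each have exponentially small probability.

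Split the positions into blocks of lengths between $d$ and $2d$, and use such a map on each. Any Boolean function of $X_i$ is a sum of at most $|\cA|$ products of indicators. Each output bit is therefore one gate of fan-in $O(d)$. This {\em first part} has at most $k/\rho'$ gates and cost $O(kd)$. Its noiseless output is a function of $Z$.

If $\lambda\le k^{-1/4}$, take $d=O(\log k)$ with $2^{-cd}\le k^{-2}$. The first part alone meets all the requirements.

Otherwise, let $t=\lceil K_0/\lambda\rceil$ for a large constant $K_0$, and take $d=O(\log t)$ with $2^{-cd}\le1/(100t^2)$. By the Chernoff bound, at most $k/(50t^2d)$ blocks fail, except with probability $\exp(-k/(300t^2d))$. Then at most $k/(25t^2)$ results are wrong.

Apply the matrix of Lemma~\ref{lem:checks} to each of the $b$ bit planes of $Z$. Since $2/25<1/11$, the resulting $u=4b\lceil k/t\rceil$ syndrome bits correct the remaining errors. Each is a sum of at most $t|\cA|$ products. The {\em second part} computes them by Lemma~\ref{lem:products}, with $O(k/t)$ gates of fan-in $O(t)$, at cost $O(k)$.

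For $K_0$ large, the second part has at most $k\min(\lambda,1/\rho-1/\rho')$ gates. This gives both the rate and $H(W|Z)\le\lambda k$. Since $t=O(k^{1/4})$, the total error probability is at most $1/k$ for large $k$.
\end{IEEEproof}

\begin{theorem}\label{th:converse}
Let $g$ be non-additive. There is $c>0$ such that, whenever $1/k\le\lambda\le c$, every scheme discarding at most $\lambda$ has the following properties, whatever its fan-in.
\begin{enumerate}
\item If $P_e\le c$, then $N\ge c\,k\log(1/\lambda)$.
\item Some two inputs with different results have noiseless outputs at Hamming distance at most $\lambda^{1/3}N/c$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
{\em Reduction to a uniform source.}
The source law is a mixture that gives some weight $p>0$ to the uniform law. Reveal the positions drawn from the other component, with their values. Since $k\ge1/c$ is large, at least $pk/2$ positions remain with probability above $1/2$. By Markov's inequality, some such revealed value also has conditional error probability at most $4P_e$ and conditional discarded entropy at most $4\lambda k$. Fixing it gives a scheme for a uniform source, with the same gates, that discards at most $8\lambda/p$. So assume that $X$ is uniform.

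{\em A confusable pair.}
Let $T$ contain each gate independently with probability $\tau=\min(1,\theta k/N)$, where $\theta$ is a small constant. The gates of $T$ have at most $\theta k$ inputs on average, and $H(W_T|Z)\le\lambda k$ for each $T$. Let $j=\lceil K_0\lambda^{1/3}k\rceil$ with $K_0$ large. Let $J$ be an independent uniform set of $j$ positions, and put $C=(J,T,Z_{J^c},W_T)$. For small $\lambda$, Lemma~\ref{lem:erasure} applies to each $W_T$. Averaging over $T$ gives $H(Z_J|C)\ge cj$.

Let $(Z',W')$ be a copy of $(Z,W)$ given $C$. Let $E\subseteq J$ be the set where $Z$ and $Z'$ differ, and put $\eta=\E|E|/j$. Then
$$cj\le H(Z_J|C,Z')\le j\,(h(\eta)+\eta\log|B|),$$
so $\eta\ge c_1$ for a constant $c_1>0$.

The event $l\in T$ is independent of $T\cap[1,l)$. The chain rule, taken in the order of the gates, therefore gives
\begin{align*}
\tau\sum_{l=1}^nH(W_l|C)&\le H(W_T|J,T,Z_{J^c})\\
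&\le j\log|B|+\lambda k\le Kj .
\end{align*}
Two independent bits of bias $x$ differ with probability $2x(1-x)\le h(x)$. The Hamming distance $d_H$ thus satisfies
\begin{equation}\label{eq:close}
\E\,d_H(W,W')\le Kj/\tau\le Kj\,(1+N/k).
\end{equation}

{\em Proof of 2).}
Since $\Pr(Z\ne Z')\ge c_1$, (\ref{eq:close}) gives two inputs with different results and outputs at distance at most $K\lambda^{1/3}(k+N)$. If $W$ determines $Z$, then $N\ge n\ge k$ and the claim follows. Otherwise it is trivial.

{\em Proof of 1).}
The set $J$ is independent of $(Z',W')$, and contains a given set of size $a$ with probability at most $(j/k)^a$. As $E\subseteq J$,
$$H(E|Z',W')\ge I(E;J|Z',W')\ge c_1j\log(k/j).$$
Comparing the law of $Y$ with that of a noisy version of $W'$ gives
$$I(E;Y|Z',W')\le I(W;Y|Z',W')\le K\,\E\,d_H(W,W').$$
When decoding succeeds, $Y$ and $Z'$ determine $E$. Moreover $E$ takes at most $(ek/j)^j$ values. By Fano's inequality,
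$$H(E|Y,Z',W')\le1+P_e\,j\log(ek/j).$$
If $P_e\le c_1/2$, these three bounds and (\ref{eq:close}) give $\log(k/j)\le K(1+N/k)$. Since $\log(k/j)\ge\frac13\log(1/\lambda)-K$, the claim follows for small $\lambda$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
In the model of Section~\ref{sec:model}:
\begin{enumerate}
\item $C_g(\lambda)=C^*$ for every $g$ and every $\lambda>0$.
\item $C_g(0)>0$ if and only if $g$ is additive.
\item For some $c>0$ and uniformly in $1/k\le\lambda\le c$, the least cost of a scheme with $P_e\le1/k$ that discards at most $\lambda$ is $\Theta(k)$ if $g$ is additive, and $\Theta(k\log(1/\lambda))$ otherwise.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Part 1 follows from Theorem~\ref{th:coding} and (\ref{eq:shannon}). For non-additive $g$, part 3 follows from the two theorems. Part 2 follows in that case from Theorem~\ref{th:converse} with $\lambda=\max(1,H(W|Z))/k\to0$, since bounded fan-in gives $N=O(n)$.

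For additive $g$, the classical linear scheme applies \cite{Elias,KM,NG}. The group may be taken finitely generated, then replaced by a finite quotient that keeps the relevant sums distinct. So assume $G=(\mathbb Z/q)^b$. Under a random matrix over $\mathbb Z/q$, the coordinates of the image of a nonzero word are independent, and each is nonzero with probability at least $1/2$. A union bound gives a linear code of length $O(k)$ and relative distance $1/4$. Encoder $\nu$ applies it to each of the $b$ components of $e_\nu$ of its operand. Each gate outputs one bit of a sum of $m$ symbols, and is repeated a constant number of times.

Then $W$ is a function of $Z$, the fan-in is bounded, $N=O(k)$, and $P_e$ is exponentially small. Finally, Fano's inequality gives $N\ge n\ge ck$ for every reliable scheme.
\end{IEEEproof}

\section{Discussion and conclusion}

For every non-additive function, the capacity jumps from zero to the Shannon limit as soon as $\lambda$ is positive. Elias's negative answer is robust in one sense: it survives arbitrary gates of bounded fan-in and any decoder that discards $o(k)$ bits. Yet an arbitrarily small fixed share of the work, left to the decoder, removes it. The price is logarithmic in that share, and the decoder of Theorem~\ref{th:coding} only decodes linear codes.

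The second part of Theorem~\ref{th:converse} extends Winograd's theorem. Suppose that a non-additive function is computed with fan-in $w$, and that outputs for different results differ in a fraction $\delta$ of their places. Then, for large $k$, the decoder must discard at least $c(\delta/w)^3$ bits per operation, however low the rate.

The results depend on the model. Encoders and decoder are perfect, the gates form a single layer, and their error probability does not depend on their fan-in. The converse says nothing about deep circuits in which outputs share intermediate gates.

Three questions remain. The constants in $\Theta(k\log(1/\lambda))$ are not matched, and the converse is proved only for error probabilities below a constant. The exact value of $C_g(0)$ for additive functions is not determined. Finally, Theorem~\ref{th:coding} lets the fan-in grow as $\lambda$ decreases. It is left open whether two-input AND gates alone give a positive rate for every $\lambda>0$ under random noise.

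\begin{thebibliography}{99}

\bibitem{vN} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in {\em Automata Studies}. Princeton Univ. Press, 1956.

\bibitem{Elias} P. Elias, ``Computation in the presence of noise,'' {\em IBM J. Res. Dev.}, vol.~2, 1958.

\bibitem{PR} W. W. Peterson and M. O. Rabin, ``On codes for checking logical operations,'' {\em IBM J. Res. Dev.}, vol.~3, 1959.

\bibitem{Win} S. Winograd, ``Coding for logical operations,'' {\em IBM J. Res. Dev.}, vol.~6, 1962.

\bibitem{Ahl} R. Ahlswede, ``Improvements of Winograd's result on computation in the presence of noise,'' {\em IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{WC} S. Winograd and J. D. Cowan, {\em Reliable Computation in the Presence of Noise}. MIT Press, 1963.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' {\em IEEE Trans. Inf. Theory}, vol.~25, 1979.

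\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' {\em IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{Simon11} F. Simon, ``On the capacity of noisy computations,'' arXiv:1105.3068, 2011.

\bibitem{Simon16} F. Simon, ``On the capacity of noisy computations,'' extended version, arXiv:1603.06798, 2016.

\bibitem{CC} D. V. Chudnovsky and G. V. Chudnovsky, ``Algebraic complexities and algebraic curves over finite fields,'' {\em J. Complexity}, vol.~4, 1988.

\bibitem{Spielman} D. A. Spielman, ``Highly fault-tolerant parallel computation,'' in {\em Proc. FOCS}, 1996.

\bibitem{JJ} Z. Jia and S. A. Jafar, ``Cross subspace alignment codes for coded distributed batch computation,'' arXiv:1909.13873, 2019.

\bibitem{Gallager} R. G. Gallager, {\em Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{Raptor} A. Shokrollahi, ``Raptor codes,'' {\em IEEE Trans. Inf. Theory}, vol.~52, 2006.

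\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' {\em IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' {\em Probl. Control Inf. Theory}, vol.~2, 1973.

\bibitem{MMRV} K. Makarychev, Yu. Makarychev, A. Romashchenko and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' {\em Commun. Inf. Syst.}, vol.~2, 2002.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' {\em IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' {\em Eur. Trans. Telecommun.}, vol.~19, 2008.

\bibitem{Szegedy} M. Szegedy, ``Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC,'' {\em J. Comput. Syst. Sci.}, vol.~47, 1993.

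\bibitem{BKM} A. Bhangale, S. Khot and D. Minzer, ``On approximability of satisfiable $k$-CSPs: I,'' in {\em Proc. STOC}, 2022.

\bibitem{GS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' {\em J. Number Theory}, vol.~61, 1996.

\end{thebibliography}

\end{document}
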